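\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1} }
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Learnable versus Fixed Regularization for Representation Learning:\\ A Batch Size Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the functional regularization framework of Garg and Liang, unlabeled data prune a class of representations through an auxiliary function $g\in\cG$, such as a decoder, which is trained and then discarded. We ask whether a fixed loss on batches of $k$ examples can do the same pruning without training any such function. We show that the answer is governed by a threshold on $k$. At the threshold, a fixed loss inherits the sample complexity bounds of the learnable one. With one example fewer, there are classes $\cH$ on which every fixed loss needs $\Omega(\ln|\cH|)$ labels while the learnable one needs none. For pruning at resolution $\epsilon$ with $|\cG|\ge1/\epsilon$, we prove that the worst-case threshold is $\Theta(\ln|\cG|/\sqrt{\epsilon})$, with no logarithmic gap. We then study two concrete examples with $r$-dimensional representations. For masked prediction with a linear head and small weight decay, the threshold is exactly $r+1$. For an auto-encoder with an orthonormal decoder and small $\epsilon$, it is $r$ up to factors logarithmic in $1/\epsilon$, and it diverges as $\epsilon\to0$.
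\end{abstract}

\section{Introduction}

Auxiliary tasks on unlabeled data score a representation in one of two ways. Auto-encoders and masked prediction train a second function on top of the representation and report its loss. Triplet and contrastive losses apply a fixed formula to the representations of several examples at once. Either score can be used to discard bad representations, so that fewer labels are needed to choose among the rest.

Balcan and Blum~\cite{BB} analyzed this pruning for fixed scores. Garg and Liang~\cite{GL} extended the analysis to \emph{learnable} regularization functions, and this is the feature that distinguishes their framework. Their results are upper bounds, and leave open whether learnability adds any power. Their two worked examples do not settle this. In the masked example the class $\cG$ has one element. In the auto-encoder example, for a nonsingular covariance, tying the decoder to the encoder gives the same pruned class. We therefore ask: \textit{``Does the regularization function have to be learned? How many examples must a fixed loss see at once in order to replace it?''}

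Our contribution is to answer both questions through one quantity, the \emph{equivalent batch size} $\beta$ of an auxiliary task. Batches of size $\beta$ recover the guarantees of~\cite{GL} for every class of representations. For smaller batches there are arbitrarily large classes on which every fixed loss, for some distribution, ranks a constant fraction of the representations at least as well as the ground truth. On the same distribution, the learnable loss isolates the ground truth. The label savings can thus be lost almost entirely by removing one example from the batch.

Our main result determines the worst-case value of $\beta$ up to an absolute constant. If regularization losses that differ by $\epsilon$ are to be told apart, then it is $\Theta(\ln|\cG|/\sqrt\epsilon)$. This is less than the $\ln|\cG|/\epsilon$ or $\ln|\cG|/\epsilon^2$ examples that standard bounds require for fitting $g$ within a batch. The upper bound adapts a known construction with Chebyshev polynomials. The main work is the matching lower bound, which holds even in the realizable case. We also show that, up to a factor $\ln(1/\epsilon)$, allowing a smaller learnable class alongside the batch does not help.

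We first review related work and formulate the problem. We then state the general results and apply them to auto-encoders and masked self-supervision. Complete proofs are in the appendix.

\section{Related Work}

Fixed compatibility functions, including functions of tuples of examples, appear in~\cite{BB}. The triplet loss is treated in~\cite{GL} as a case with a single regularization function. Neither paper asks whether tuples can simulate a learnable function. More recently, \cite{DLS} sorts existing self-supervised objectives by whether their mini-batch gradients are unbiased. We allow the fixed loss to be any function of the batch, and require only that it prune the right representations.

The closest earlier work is on multi-observation elicitation~\cite{CFMW}, which trades the number of observations in a loss against the dimension of its minimizer. See also~\cite{FK} for the elicitation of minimum expected losses. That work seeks losses whose minimizer is exactly a given statistic. It already uses the facts that a $k$-observation loss is a polynomial of degree $k$ in the distribution, and that equal mixtures of product measures obstruct such losses. We use both facts, but need lower bounds against the much weaker goal of separating small losses from large ones. Feldman and Ghazi~\cite{FG} separate $k$-wise from $(k+1)$-wise statistical queries. Their learner may combine many queries arbitrarily, whereas a regularizer assigns one score to each representation.

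On the technical side, $\beta$ is a polynomial threshold degree. Our general upper bound is the Klivans--Servedio construction for intersections of halfspaces with a margin~\cite{KS}, applied on the probability simplex. Our lower bound starts from a distributional version of the surjectivity problem on $t$ symbols. The best Boolean lower bound that we know of, due to Sherstov and Wu~\cite[Corollary 4.12]{SW} and sharpening~\cite{BT}, gives degree $\Omega(\sqrt{t/\ln t})$ for this version. We obtain the optimal $\Omega(\sqrt t\ln t)$ by a different argument. It uses real-valued probabilities and does not improve the Boolean bound. We then multiply degrees by composing moment-matching priors, in the manner of dual block composition~\cite{She}. In the examples we use the sign-change counting of Minsky and Papert~\cite{MP}, Newman's rational approximation~\cite{New}, and Sherstov's bound for two majorities~\cite{She}.

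\section{Problem Formulation}

We follow the notation of~\cite{GL}. A predictor $f\circ h$ consists of a representation $h\in\cH$ on an input space $\cX$ and a function $f\in\cF$. Its prediction loss $L_c(f,h;\cdot)$ is the mean of a $[0,1]$-valued loss. The learner has a set $S$ of $m_l$ labeled examples from $\cD$ and a set $U$ of $m_u$ unlabeled examples from the marginal $\cD_X$. We identify a sample with its empirical distribution. For a distribution $\cU$ on $\cX$, let
\[
L_r(h;\cU)=\inf_{g\in\cG}\E_{x\sim\cU}L_r(h,g;x),\qquad
\cH_{\cU,L_r}(\tau)=\{h\in\cH:L_r(h;\cU)\le\tau\}.
\]
Functional regularization minimizes $L_c(f,h;S)$ subject to $L_r(h;U)\le\tau$.

It is useful to separate the auxiliary task from the class $\cH$. A \emph{head} is a class $\cG$ together with a bounded loss $\ell(g;z)\ge0$ on a space $\cZ$. Its value on a distribution $Q$ over $\cZ$ is
\[
\Lambda(Q)=\inf_{g\in\cG}\E_{z\sim Q}\,\ell(g;z).
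\]
The class $\cH$ \emph{uses} the head if $L_r(h,g;x)=\ell(g;\psi_h(x))$ for some maps $\psi_h:\cX\to\cZ$. For an auto-encoder, $\psi_h(x)=(h(x),x)$. Every instance of the framework has this form, since one can take $\psi_h(x)=(h,x)$.

A \emph{fixed regularizer of batch size $k$} is any bounded real function $R(h;x_1,\dots,x_k)$, measurable in the examples. We write $R(h;\cU)$ for its mean over $k$ independent draws from $\cU$. Thus $R(h;U)$ averages over all batches drawn from $U$ with replacement. We want to replace the constraint on $L_r(h;U)$ by a constraint on $R(h;U)$. Moving $g$ into the hypothesis would not count as a replacement, since $g$ would still be trained.

For a simple example, let $\cZ=\cG=\{1,2\}$ and $\ell(g;z)=\mathbf 1[z=g]$. Then $\Lambda$ vanishes on the two point masses and equals $1/2$ on their average. No loss on single examples has this behavior, because its mean is linear in $Q$. The pair loss $\mathbf 1[z_1\ne z_2]$ does have it. Here one learned bit can be exchanged for one extra example in the batch.

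\section{Equivalent Batch Size: The Value of Learnability}

\begin{defn}\label{def:beta}
Let $\tau\ge0$ and $\epsilon>0$. The \emph{equivalent batch size} $\beta(\tau,\epsilon)$ of a head is the least $k\ge1$ for which there is a bounded measurable $\rho:\cZ^k\to\R$ such that $P(Q):=\E_{Q^{\otimes k}}\rho$ satisfies, for all distributions $Q$,
\begin{equation}\label{eq:sep}
\Lambda(Q)\le\tau\ \Longrightarrow\ P(Q)\le0,\qquad\qquad
\Lambda(Q)\ge\tau+\epsilon\ \Longrightarrow\ P(Q)>0 .
\end{equation}
\end{defn}

A function $\rho$ may ignore some of its arguments, so every $k\ge\beta$ also works. Any polynomial of degree at most $k$ in means of bounded functions under $Q$ has the form $P(Q)$: use a different example for each factor of a monomial.

\subsection{Sample Complexity Analysis}

We first show that $\beta$ is the threshold for label savings. The two theorems below are proved in Appendix~\ref{app:sample}.

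\myparagraph{At or Above the Threshold.}
This direction follows quickly from the definition, because \eqref{eq:sep} also applies to empirical distributions.

\begin{thm}\label{thm:above}
Let $k\ge\beta(\tau,\epsilon)$. For every class $\cH$ that uses the head, there is a fixed regularizer $R$ of batch size $k$ such that, for every distribution $\cU$,
\begin{equation}\label{eq:sandwich}
\cH_{\cU,L_r}(\tau)\subseteq\{h:R(h;\cU)\le0\}\subseteq\{h:L_r(h;\cU)<\tau+\epsilon\}.
\end{equation}
In particular, let the classes be finite, $\ell\in[0,1]$, $\tau=0$ and $\epsilon=\epsilon_0/2$. Suppose that $L_c(f^*,h^*;\cD)=L_r(h^*;\cD_X)=0$ and
\[
m_u\ge\frac8{\epsilon_0}\ln\frac{2|\cG||\cH|}\delta,\qquad
m_l\ge\frac1{\epsilon_1}\ln\frac{2|\cF||\cH_{\cD_X,L_r}(\epsilon_0)|}\delta .
\]
Then, with probability at least $1-\delta$, we have $R(h^*;U)\le0$, and all $f,h$ with $L_c(f,h;S)=0$ and $R(h;U)\le0$ satisfy $L_c(f,h;\cD)\le\epsilon_1$.
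\end{thm}

These are the bounds of~\cite[Theorem 1]{GL}, up to the factor $8$. The unrealizable bounds transfer in the same way. Suppose that $L_r(h^*;\cD_X)\le\epsilon_r$ and that $U$ estimates every regularization loss within $\epsilon_0$. With $\tau=\epsilon_r+\epsilon_0$ and $\epsilon=\epsilon_0$, the set $\{h:R(h;U)\le0\}$ contains $h^*$ and lies in $\cH_{\cD_X,L_r}(\epsilon_r+3\epsilon_0)$.

\myparagraph{Below the Threshold.}
For $k<\beta$, the definition only says that each $\rho$ misjudges some distribution. This might seem harmless. A regularizer can treat each $h$ differently, use parts of $x$ that the head never sees, and have its threshold tuned to the data. It could also keep a few bad representations at little cost in labels. The next theorem shows that none of these freedoms is enough. As in the examples of~\cite{GL}, we take the unlabeled sample to be infinite.

\begin{thm}\label{thm:below}
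Let $\cZ$ be finite, $1\le k<\beta(\tau,\epsilon)$ and $\epsilon_1\in(0,1/4]$. Let $N$ be such that $M:=(N-1)/(2|\cZ|^{2k})\ge2$. There are a class $\cH$ of size $N$ that uses the head, and a class $\cF=\{f\}$, with the following property. For every fixed regularizer $R$ of batch size $k$, there are a distribution $\cD$ and an $h^*\in\cH$ such that:
\begin{enumerate}
\item[(i)] $L_r(h^*;\cD_X)\le\tau$ and $L_c(f,h^*;\cD)=0$, while every $h\ne h^*$ has $L_r(h;\cD_X)\ge\tau+\epsilon$ and $L_c(f,h;\cD)=2\epsilon_1$;
\item[(ii)] at least $M$ representations $h\ne h^*$ have $R(h;\cD_X)\le R(h^*;\cD_X)$;
\item[(iii)] if $m_l\le(\log_2M)/(32\epsilon_1)$, then with probability at least $1/2$ one of the representations in (ii) has $L_c(f,h;S)=0$.
\end{enumerate}
\end{thm}

By (i), the learnable regularizer finds $h^*$ with no labels, and so does the fixed regularizer of Theorem~\ref{thm:above}. On the event in (iii), every objective that is nondecreasing in both $L_c(f,h;S)$ and $R(h;\cD_X)$ has a minimizer with error $2\epsilon_1$. This covers the constrained form with any threshold and the penalized form with any weight. The guarantee of Theorem~\ref{thm:above} then requires $\Omega(\ln|\cH|/\epsilon_1)$ labels as soon as $\ln|\cH|$ exceeds a constant multiple of $k\ln|\cZ|$. That is the order of the bound with no auxiliary task at all.

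\subsection{Locating the Threshold}

\myparagraph{Finite and Infinite Regularization Classes.}
Our main theorem gives the worst-case exchange rate between the size of $\cG$ and the size of the batch. It is proved in Appendix~\ref{app:main}.

\begin{thm}\label{thm:main}
(a) Every head with finite $\cG$ and $\ell\in[0,1]$ satisfies
\[
\beta(\tau,\epsilon)\le\left\lceil\frac{\ln(4|\cG|)}{\sqrt\epsilon}\right\rceil .
\]
(b) There is an absolute constant $c>0$ such that, for all $\epsilon\le c$ and $K\ge1/\epsilon$, some head with $\ell\in\{0,1\}$, $|\cG|\le K$ and $|\cZ|\le(\ln K)/\epsilon$ satisfies
\[
\beta(0,\epsilon)\ge\frac{c\ln K}{\sqrt\epsilon}.
\]
\end{thm}

Some lower bound on $K$ is needed in (b), since the product $\prod_g\E_Q\ell(g;z)$ shows that $\beta(0,\epsilon)\le|\cG|$. Part (a) extends to infinite classes whose loss is $L$-Lipschitz in the parameters of $g$. Replacing $\cG$ by an $\epsilon/(2L)$-cover raises $\Lambda$ by at most $\epsilon/2$, so
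$\beta(\tau,\epsilon)\le\lceil\sqrt{2/\epsilon}\,\ln(4\mathcal N_\cG(\epsilon/2L))\rceil$,
where $\mathcal N_\cG$ is the covering number.

The proof of (b) starts from a head that must name a symbol which never occurs. We choose the distribution at which a smoothed and exponentially discounted version of $|P|$ is largest. At that point $P$ grows slowly in every coordinate, and it is almost flat in some coordinate of small probability. Yet $P$ must lose its positive sign when this small probability is removed, and this forces a large degree. A linear code then multiplies the bound.

\myparagraph{Smaller Learnable Classes.}
One might hope to avoid large batches by keeping a little learnability. Call $\min_{a\le J}R_a(h;\cU)$ a regularizer with \emph{$J$ states} if $R_1,\dots,R_J$ are fixed regularizers. The regularizers of~\cite{GL} have batch size $1$ and $|\cG|$ states.

\begin{thm}\label{thm:hybrid}
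There is an absolute constant $c>0$ such that, for all integers $n\ge1$ and all $\epsilon\le c^2$, some head with $\ell\in[0,1]$ and $|\cG|\le\epsilon^{-n/2}$ has the following property. For every $N\ge9$, the conclusions of Theorem~\ref{thm:below} hold with $\tau=1/2$ and $M=(N-1)/4$, for all regularizers with batch size at most $cn/\sqrt\epsilon$ and at most $2^n$ states.
\end{thm}

For this head, either $\ln J=O(n\ln(1/\epsilon))$ or $k=O(n\ln(1/\epsilon)/\sqrt\epsilon)$ suffices on its own. If both budgets are cut by a factor of order $\ln(1/\epsilon)$, a quarter of the wrong representations can survive.

\subsection{Discussions}

\paragraph{Is the fixed regularizer a practical substitute?}
Our results concern expressive power and sample size. The loss in Theorem~\ref{thm:main}(a) sums over $\cG$ and can be exponentially large on a single batch. Theorem~\ref{thm:above} is unaffected because it averages over all batches from $U$. We make no claim that a few random batches estimate this average, or that it is easy to optimize.

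\paragraph{What do the lower bounds cover?}
They apply to learners that use the unlabeled data through a constraint or a penalty, as in~\cite{BB,GL}. They are worst-case over $\cH$ and $\cD$. A particular class of encoders may admit a shortcut such as weight tying. Theorem~\ref{thm:below} shows that below $\beta$ there is no shortcut that works for all classes.

\section{Applying the Threshold to Concrete Examples}

For specific heads, $\beta$ can be far below the general bound. We consider the two kinds of auxiliary task studied in~\cite{GL}, with proofs in Appendix~\ref{app:examples}. Each lower bound uses only finitely many points of $\cZ$, so Theorem~\ref{thm:below} applies to the head restricted to those points.

\subsection{An Auto-encoder with an Orthonormal Decoder}

Let $z=(\phi,x)\in\R^r\times\R^d$, with $d\ge r\ge2$ and $\|\phi\|_2,\|x\|_2\le1$. As in~\cite[Section 5.1]{GL}, let $\cG$ consist of the matrices $V\in\R^{d\times r}$ with orthonormal columns. We normalize the loss as $\ell(V;z)=\frac14\|x-V\phi\|_2^2$.

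\begin{thm}\label{thm:auto}
There are absolute constants $c,C>0$ such that $\beta(\tau,\epsilon)\le Cr\ln^2(r/\epsilon)$ for all $\tau$ and all $\epsilon\le1$, and
\[
\beta(1/4,\epsilon)\ge\max\{2r,\ c\ln(1/\epsilon)\}\qquad\text{for }\epsilon\le1/(4r^2).
\]
\end{thm}

The decoder has on the order of $dr$ parameters, but the batch that replaces it does not grow with $d$. On the other hand, no single batch size works at all resolutions, even for $r=2$.

\subsection{Masked Self-supervision with a Linear Head}

Let $z=(\phi,x_1)\in\R^{r+1}$, where $x_1\in[-1,1]$ is the masked coordinate and $\phi$, with $\|\phi\|_2\le1$, represents the rest of the input. In~\cite[Section 5.2]{GL}, $x_1$ is predicted by one fixed linear function of $\phi$. We make this function learnable, with weight decay $\lambda>0$:
\[
\ell(w;z)=(x_1-w^\top\phi)^2+\lambda\|w\|_2^2 .
\]
The minimizer always has $\|w\|_2\le\lambda^{-1/2}$, so we take $\cG$ to be this ball.

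\begin{thm}\label{thm:masked}
For all $\lambda,\tau,\epsilon$ we have $\beta(\tau,\epsilon)\le r+1$. If $0<\tau<\tau+\epsilon<1$, then $\beta(\tau,\epsilon)=r+1$ for all $\lambda\le\lambda_0$, where $\lambda_0>0$ depends only on $r,\tau,\epsilon$.
\end{thm}

The fixed loss is an explicit determinant, and it reproduces $\cH_{\cU,L_r}(\tau)$ exactly. With $r$ examples and small $\lambda$, no fixed loss can even separate an error of $0.01$ from an error of $0.99$. The hard class supplied by Theorem~\ref{thm:below} consists of coordinate projections, so this separation already occurs with linear encoders.

\section{Conclusion}

We have shown that a learnable regularization function can be exchanged for a larger batch, and that label savings have a threshold in the batch size. We have determined the worst-case threshold up to a constant factor, and the threshold of a linear head with small weight decay exactly. Two questions remain. One is to close the logarithmic gaps in Theorems~\ref{thm:hybrid} and~\ref{thm:auto}. The other is to find the threshold when $\cG$ is controlled only by its VC dimension.

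\clearpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Proofs of the Sample Complexity Bounds}\label{app:sample}

\subsection{At or Above the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Take $\rho$ from Definition~\ref{def:beta} and set $R(h;x_1,\dots,x_k)=\rho(\psi_h(x_1),\dots,\psi_h(x_k))$. If $Q$ is the law of $\psi_h(x)$ under $\cU$, then $L_r(h;\cU)=\Lambda(Q)$ and $R(h;\cU)=P(Q)$. This gives \eqref{eq:sandwich}.

In the realizable case $L_r(h^*;U)=0$ almost surely, so $R(h^*;U)\le0$. By the multiplicative Chernoff bound, a pair $(h,g)$ with population loss above $\epsilon_0$ has empirical loss below $\epsilon_0/2$ with probability at most $e^{-m_u\epsilon_0/8}$. A union bound and \eqref{eq:sandwich} show that, with probability at least $1-\delta/2$, every $h$ with $R(h;U)\le0$ lies in $\cH_{\cD_X,L_r}(\epsilon_0)$. A pair $(f,h)$ with prediction loss above $\epsilon_1$ has zero loss on $S$ with probability at most $e^{-m_l\epsilon_1}$. A union bound over $\cF\times\cH_{\cD_X,L_r}(\epsilon_0)$ finishes the proof.
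\end{proof}

\subsection{Below the Threshold}

Call $Q$ \emph{good} if $\Lambda(Q)\le\tau$ and \emph{bad} if $\Lambda(Q)\ge\tau+\epsilon$. For finite $\cZ$, we regard $P$ as a homogeneous polynomial of degree $k$ on $\R^\cZ$. We use the following standard duality.

\begin{lem}\label{lem:dual}
Let $\cZ$ be finite and $k\ge1$. Then $k<\beta(\tau,\epsilon)$ if and only if there are finitely supported priors $\pi_0$ on good distributions and $\pi_1$ on bad distributions with $\E_{\pi_0}Q^{\otimes k}=\E_{\pi_1}Q^{\otimes k}$. Each support can be taken to have at most $|\cZ|^k$ elements.
\end{lem}

\begin{proof}
If the priors exist, every $P$ has the same mean under both, which contradicts \eqref{eq:sep}. For the converse, note that $\Lambda$ is continuous because $\ell$ is bounded. Hence the convex hulls of $\{Q^{\otimes k}:Q\text{ good}\}$ and $\{Q^{\otimes k}:Q\text{ bad}\}$ are compact. If they are disjoint, an affine function is negative on the first and positive on the second. The entries of $Q^{\otimes k}$ sum to one, so this function has the form $\E_{Q^{\otimes k}}\rho$, and $k\ge\beta$. If they meet, Carath\'eodory's theorem gives priors of the stated size.
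\end{proof}

By marginalization, such priors also agree on all monomials of degree less than $k$.

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Let $x=(z_1,\dots,z_N,\sigma_1,\dots,\sigma_N)\in\cZ^N\times\{0,1\}^N$. Put $h_i(x)=(z_i,\sigma_i)$, $\psi_{h_i}(x)=z_i$ and $f(z,\sigma)=\sigma$, and use the zero-one prediction loss. Given $Q_1,\dots,Q_N$, draw the $z_j\sim Q_j$ independently. Independently of them, toss a coin with heads probability $4\epsilon_1$. On heads, draw $\sigma$ uniformly from $\{0,1\}^N$, and on tails set $\sigma=0$. This defines $\cD_X$. Write $R_j=R(h_j;\cD_X)$.

Let $A$ and $B$ be the supports of the priors $\pi_0$ and $\pi_1$ of Lemma~\ref{lem:dual}. An \emph{instance with target $i$} has $Q_i\in A$, has $Q_j\in B$ for all $j\ne i$, and has label $y=\sigma_i$. Every such instance satisfies (i) with $h^*=h_i$.

For $j\ne i$, let $p_{ij}$ be the fraction of instances with target $i$ in which $R_j\le R_i$. Fix $Q_l\in B$ for all $l\ne i,j$. Then $R_j-R_i$ is bilinear in $Q_i^{\otimes k}$ and $Q_j^{\otimes k}$, so it has the same mean when $(Q_i,Q_j)$ is drawn from $\pi_0\times\pi_1$ as from $\pi_1\times\pi_0$. If this mean is nonpositive, some pair in $A\times B$ has $R_j\le R_i$. Otherwise some pair in $B\times A$ has $R_i\le R_j$. Averaging over the $Q_l$ gives $p_{ij}+p_{ji}\ge1/(|A||B|)$. Hence
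\[
\frac1N\sum_i\sum_{j\ne i}p_{ij}\ge\frac{N-1}{2|A||B|}\ge M,
\]
and some instance satisfies (ii).

For (iii), let $s$ be the number of heads in $S$. Then $\E s=4\epsilon_1m_l\le\frac18\log_2M$, so $s\le\frac12\log_2M$ with probability at least $3/4$. Given the coins and the labels, the representations in (ii) fit $S$ independently, each with probability $2^{-s}$. When $2^{-s}\ge M^{-1/2}$, the probability that none of them fits is at most $e^{-\sqrt M}<1/4$.
\end{proof}

\section{Proofs of the Bounds on the Threshold}\label{app:main}

Let $T_k$ be the Chebyshev polynomial of degree $k$. Recall that $|T_k|\le1$ on $[-1,1]$, and that for $u\ge1$,
\[
\tfrac12\big(u+\sqrt{u^2-1}\big)^k\le T_k(u)\le\big(u+\sqrt{u^2-1}\big)^k .
\]
Every real polynomial $p$ of degree at most $k$ satisfies $|p(u)|\le T_k(u)\max_{[-1,1]}|p|$ for $u\ge1$.

\subsection{The Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
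We may assume that $\tau+\epsilon\le1$, since otherwise no distribution is bad. Let $k=\lceil\ln(4|\cG|)/\sqrt\epsilon\rceil$ and $u_g=1+2(\tau+\epsilon-\E_Q\ell(g;z))$. Following~\cite{KS}, put
\[
P(Q)=2|\cG|+1-\sum_{g\in\cG}\big(1+T_k(u_g)\big).
\]
Every $u_g$ is at least $-1$, so every summand is nonnegative. If $Q$ is bad, then every $u_g\le1$, and $P(Q)\ge1$. If $Q$ is good, then some $u_g\ge1+2\epsilon$. For this $g$ we have $T_k(u_g)\ge\frac12(1+2\sqrt\epsilon)^k\ge\frac12e^{k\sqrt\epsilon}\ge2|\cG|$, so $P(Q)\le0$.
\end{proof}

\subsection{The Missing-Symbol Head}

The \emph{missing-symbol head} has $\cZ=\cG=[t]$ and $\ell(g;z)=\mathbf1[z=g]$, so that $\Lambda(Q)=\min_jQ_j$. Write $\beta_t$ for its equivalent batch size at $\tau=0$ and $\epsilon=1/(3t)$.

\begin{lem}\label{lem:missing}
If $t=\nu^6$ for a sufficiently large integer $\nu$, then $\beta_t\ge\nu^3(\ln\nu)/70$.
\end{lem}

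\begin{proof}
Let $P$ be homogeneous of degree $k$ and satisfy \eqref{eq:sep}. We may assume that $k\le\nu^3\ln\nu$. Write $|a|$ for the $\ell_1$ norm, and put $p(a)=P(a+\mathbf1/t)$. By homogeneity,
\begin{align}
p(a)&>0&&\text{if $a\ge0$ and $|a|\le2$,}\label{eq:pos}\\
p(a)&\le0&&\text{if one coordinate of $a$ is $-1/t$ and the others are nonnegative.}\label{eq:neg}
\end{align}

\emph{Step 1: an extremal point.}
Split $[t]$ into $m=\nu^5$ groups of size $\nu$, and let $\alpha=m^{-1/2}$. Define independent random vectors $b^1,\dots,b^m$ as follows. With probability $1/2$, let $b^l=0$. Otherwise let $b^l=(\sin^2\vartheta)e_j$, with $j$ uniform in group $l$ and $\vartheta$ independent and uniform in $[0,\alpha]$. Their sum $b$ always satisfies $b\ge0$ and $|b|\le1$. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of this probability space.

Let $\Phi(a)=\|p(a+b)\|$. This function is continuous, grows polynomially, and has $\Phi(0)>0$. So $\Phi(a)e^{-4k|a|}$ attains a positive maximum over $a\ge0$ at some point $a^*$. Rescale $p$ so that $\Phi(a^*)=1$. Then
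\begin{equation}\label{eq:growth}
\Phi(a)\le e^{4k(|a|-|a^*|)}\qquad\text{for all }a\ge0 .
\end{equation}
The polynomial $u\mapsto\langle p(ua^*+b),p(a^*+b)\rangle$ has degree at most $k$ and equals $1$ at $u=1$. By \eqref{eq:growth}, its absolute value on $[0,1/2]$ is at most $e^{-2k|a^*|}$. Thus $1\le T_k(3)e^{-2k|a^*|}\le6^ke^{-2k|a^*|}$, which gives $|a^*|\le1$.

\emph{Step 2: a flat coordinate.}
Let $W=p(a^*+b)$, and let $I_l=\E\,\mathrm{Var}(W\mid b^{l'},\,l'\ne l)$. The variable $W$ is a sum of terms that each depend on at most $k$ of the $b^l$. Its orthogonal (Efron--Stein) decomposition $W=\sum_{T\subseteq[m]}W_T$ therefore involves only sets with $|T|\le k$. Hence $\sum_lI_l=\sum_T|T|\,\|W_T\|^2\le k$; see~\cite[Section 8.3]{OD}. Since also $|a^*|\le1$, some group $l$ has $I_l\le2k/m$ and carries at most $2/m$ of the mass of $a^*$.

For $j$ in this group, put
\[
F=p(a^*+b-b^l),\qquad F_j(s)=p(a^*+b-b^l+se_j),\qquad d_j=\E_\vartheta\|F_j(\sin^2\vartheta)-F\|^2,
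\]
and let $\bar d$ be the average of the $d_j$. We have $I_l=\frac12\E(W-W')^2$, where $W'$ is obtained by resampling $b^l$. With probability $1/2$, exactly one of the two copies of $b^l$ is zero. Therefore $\bar d\le4I_l\le8k/m$. For large $\nu$ this gives $\|W-F\|^2=\bar d/2\le1/4$, and so $\|F\|\ge1/2$.

The average of $a^*_j$ over the group is at most $2/t$. We can therefore fix $j$ with $d_j\le16k/m$ and $a_j^*\le4/t$. Define
\[
\chi(s)=\langle F-F_j(s),F\rangle/\|F\|,\qquad\gamma=a_j^*+1/t\in[1/t,5/t].
\]
Then $\chi$ is a real polynomial of degree at most $k$, and
\begin{equation}\label{eq:three}
|\chi(s)|\le3e^{4ks}\ \ (s\ge0),\qquad
\E_\vartheta|\chi(\sin^2\vartheta)|\le4\sqrt{k/m},\qquad
\chi(-\gamma)\ge\tfrac12 .
\end{equation}
For the first bound, $b^l$ vanishes with probability $1/2$, so \eqref{eq:growth} gives $\|F_j(s)\|\le\sqrt2\,\Phi(a^*+se_j)\le\sqrt2e^{4ks}$, and $F=F_j(0)$. The second follows from the bound on $d_j$ and the Cauchy--Schwarz inequality. For the third, \eqref{eq:pos} and \eqref{eq:neg} give $F_j(-\gamma)\le0<F$ at every outcome, so $\chi(-\gamma)\ge\|F\|$.

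\emph{Step 3: extrapolation.}
Let $q(\vartheta)=\chi(\sin^2\vartheta)\cos^{8k}\vartheta$. This is an even trigonometric polynomial of degree at most $10k$. Since $(1-s)^{4k}\le e^{-4ks}$ on $[0,1]$, we have $|q|\le3$ on $\R$. Choose $y>0$ with $\sinh^2y=\gamma$. Then $\frac12\nu^{-3}\le y\le\sqrt5\,\nu^{-3}$, and $q(iy)=\chi(-\gamma)\cosh^{8k}y\ge1/2$.

The function $e^{10ik\vartheta}q(\vartheta)$ is a polynomial in $e^{i\vartheta}$, so it is bounded and holomorphic on the upper half-plane. Apply the Poisson formula at $iy$, split the integral at $|\vartheta|=\alpha$, and use \eqref{eq:three}:
\[
\frac12e^{-10ky}\le\frac1\pi\int_\R\frac{y\,|q(\vartheta)|}{\vartheta^2+y^2}\,d\vartheta
\le\frac{8\alpha}{\pi y}\sqrt{\frac km}+\frac{6y}{\pi\alpha}.
\]
Here $\alpha/y=\Theta(\sqrt\nu)$ and $k/m\le(\ln\nu)/\nu^2$. The right side is therefore $O(\sqrt{(\ln\nu)/\nu})$, which is at most $\frac12\nu^{-1/3}$ for large $\nu$. Thus $10ky\ge\frac13\ln\nu$, and $k\ge\nu^3(\ln\nu)/(30\sqrt5)$.
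\end{proof}

\subsection{Amplification by a Code}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\nu$ be the largest integer with $60\nu^6\le1/\epsilon$, and put $t=\nu^6$. For small $\epsilon$, Lemma~\ref{lem:missing} gives $\beta_t=\Omega(\ln(2t)/\sqrt\epsilon)$. Decreasing $\epsilon$ can only increase an equivalent batch size. So if $K<(2t)^{10}$, the missing-symbol head already proves the claim. Otherwise, let $s\ge1$ be the largest integer with $(2t)^{10s}\le K$, and put $n=10s$. Then $\ln K\le20s\ln(2t)$. It suffices to construct a head with $|\cG|\le(2t)^n$, $|\cZ|=2nt$ and $\beta(0,1/(60t))>s\beta_t$.

We use the Gilbert--Varshamov argument. A Hamming ball of radius $s$ in $\mathbb F_2^n$ has size $V\le2^{0.47n}$. Take a maximal linear code all of whose nonzero words have weight above $s$. The balls of radius $s$ around its words cover $\mathbb F_2^n$, so it has at least $2^n/V$ words. Its dual $C$ has at most $V$ words, and any $s$ coordinates of a uniform word of $C$ are uniformly distributed. Since $V^2<2^n$, some $v$ has distance more than $s$ from $C$.

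Define
\[
\cZ=[n]\times\{0,1\}\times[t],\qquad\cG=C\times[t]^n,\qquad
\ell\big((\omega,j);(i,e,u)\big)=\mathbf1[e=\omega_i,\ u=j_i].
\]
Let $\pi_0,\pi_1$ be the priors given by Lemma~\ref{lem:dual} for the missing-symbol head at degree $\beta_t-1$. For $\omega\in\mathbb F_2^n$, define a prior $\Pi_\omega$ as follows. Draw $Q_{i,\omega_i}\sim\pi_0$ and $Q_{i,1-\omega_i}\sim\pi_1$ for $i\in[n]$, all independently, and set $Q(i,e,u)=Q_{i,e}(u)/(2n)$.

If $\omega\in C$, choose $j_i$ to be a symbol missing from $Q_{i,\omega_i}$. This shows that $\Lambda(Q)=0$. If $\omega\in C+v$, then every codeword disagrees with $\omega$ in more than $s$ places. Each such place contributes at least $\frac1{2n}\cdot\frac1{3t}$ to the loss, so $\Lambda(Q)\ge1/(60t)$.

Consider a monomial of degree $s\beta_t$ in the entries of $Q$. Its mean under $\Pi_\omega$ is a product over $i\in[n]$. The $i$-th factor does not depend on $\omega_i$ unless the monomial has degree at least $\beta_t$ in block $i$. So the mean depends on at most $s$ coordinates of $\omega$, and its averages over $C$ and over $C+v$ are equal. Lemma~\ref{lem:dual}, applied to these two mixtures of the $\Pi_\omega$, gives $\beta(0,1/(60t))>s\beta_t$.
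\end{proof}

\subsection{Smaller Learnable Classes}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
Let $k=\lfloor cn/\sqrt\epsilon\rfloor$, so that $k\ge n$, and let $\cZ=[n]\times\{0,1\}^2$. For $\theta\in[0,1]^n$, let $Q_\theta$ draw $i$ uniformly and then two independent bits $\xi,\xi'$ with mean $\theta_i$. For $g\in[0,1]^n$, put
\[
\ell\big(g;(i,\xi,\xi')\big)=\tfrac12+\tfrac12(g_i-\xi)(g_i-\xi'),\qquad\text{so that}\qquad
\E_{Q_\theta}\ell(g;z)=\frac12+\frac{\|g-\theta\|_2^2}{2n}.
\]

Let $\mathcal S$ be the family of sets $\{\theta:\min_{a\le2^n}p_a(\theta)\le\min_{a\le2^n}p'_a(\theta)\}$, where the $p_a$ and $p'_a$ are polynomials of degree at most $2k$. Such polynomials form a space of dimension $\Delta=\binom{n+2k}n\le(3ek/n)^n$, so the sets $\{p\le0\}$ have VC dimension at most $\Delta$. Each member of $\mathcal S$ is the same Boolean function of $4^n$ sets $\{p_a-p'_{a'}\le0\}$. By Sauer's lemma, $\mathcal S$ induces at most $(es/\Delta)^{4^n\Delta}$ patterns on $s\ge\Delta$ points. Its VC dimension is therefore $O(n4^n\Delta)$.

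By the uniform convergence theorem~\cite{VC}, there is a multiset $\cG\subset[0,1]^n$ of size $O(n4^n\Delta)$ whose empirical measure is within $1/10$ of Lebesgue measure on every set in $\mathcal S$. If $c$ is small enough, then $|\cG|\le(60\sqrt\epsilon)^{-n}$. This defines the head.

Let $B=\{\theta:\Lambda(Q_\theta)\ge\frac12+\epsilon\}$. Its complement is covered by $|\cG|$ balls of radius $\sqrt{2n\epsilon}$, each of volume at most $(4\pi e\epsilon)^{n/2}\le(6\sqrt\epsilon)^n$. So $B$ has volume at least $9/10$. The uniform distributions on $\cG$ and on $B$ thus differ by at most $1/5$ on every set in $\mathcal S$.

Now use the construction in the proof of Theorem~\ref{thm:below}, with $Q_j=Q_{\theta^j}$. If all the $\theta^j$ are independent and uniform on $B$, then $\Pr[R_j\le R_i]+\Pr[R_i\le R_j]\ge1$. Let $p_{ij}$ be the probability of $R_j\le R_i$ when $\theta^i$ is instead uniform on $\cG$, which makes $h_i$ the only good representation. The entries of $Q_\theta$ are quadratic in $\theta$. So, with the other parameters fixed, the set of $\theta^i$ for which $R_j\le R_i$ belongs to $\mathcal S$. Hence $p_{ij}+p_{ji}\ge3/5$. Averaging as before gives an instance that satisfies (i) and (ii), and the proof of (iii) is unchanged.
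\end{proof}

\section{Proofs for the Concrete Examples}\label{app:examples}

Each lower bound below tests \eqref{eq:sep} at finitely many points. After subtracting a small positive constant from the polynomial under consideration, we may assume that it is strictly negative at the good points and strictly positive at the bad ones.

\subsection{Auto-encoder}

\begin{proof}[Proof of Theorem~\ref{thm:auto}]
Let $\Gamma=\E_Q[x\phi^\top]$. The maximum of $\mathrm{tr}(V^\top\Gamma)$ over $\cG$ is the nuclear norm $\|\Gamma\|_*$. Therefore
\[
\Lambda(Q)=\tfrac14\E_Q\big(\|x\|_2^2+\|\phi\|_2^2\big)-\tfrac12\|\Gamma\|_* .
\]

\emph{Upper bound.}
Newman's construction~\cite{New} gives, for each $n\ge5$, polynomials $A(s^2)$ and $B(s^2)>0$, of degrees at most $n+1$ and $n$ in $s$, such that $\big||s|-A(s^2)/B(s^2)\big|\le3e^{-\sqrt n}$ on $[-1,1]$. The $r$ singular values of $\Gamma$ lie in $[0,1]$. Let $\tilde\Lambda$ be obtained from $\Lambda$ by replacing $\|\Gamma\|_*$ with $\mathrm{tr}[A(\Gamma^\top\Gamma)B(\Gamma^\top\Gamma)^{-1}]$. Then $|\tilde\Lambda-\Lambda|<\epsilon/2$ for some $n=O(\ln^2(r/\epsilon))$. The function
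\[
P(Q)=\det B(\Gamma^\top\Gamma)\cdot\big(\tilde\Lambda(Q)-\tau-\epsilon/2\big)
\]
satisfies \eqref{eq:sep}. By the adjugate formula, it is a polynomial of degree at most $rn+1$ in means of bounded functions.

\emph{Lower bounds.}
We use only the points $(\phi,x)=(e_j,\pm e_j)$, on which $\Lambda=\frac12-\frac12\|\Gamma\|_*$. First, draw $j$ uniformly from $[r]$, and give the sign the mean $\kappa\sin(\vartheta+\pi(j-1)/r)$, where $\kappa=\frac r2\sin\frac\pi{2r}<1$. For the resulting $Q_\vartheta$, the value $\Lambda(Q_\vartheta)$ has period $\pi/r$ in $\vartheta$. Summing the sines gives
\[
\Lambda(Q_\vartheta)=\tfrac12-\tfrac14\cos\big(\vartheta-\tfrac\pi{2r}\big)\qquad\text{for }0\le\vartheta\le\pi/r .
\]
This equals $1/4$ at odd multiples of $\pi/(2r)$. At even multiples it is at least $1/4+1/(4r^2)$, since $1-\cos u\ge4u^2/\pi^2$ on $[0,\pi/2]$. So the trigonometric polynomial $P(Q_\vartheta)$, which has degree at most $k$, changes sign $4r$ times around the circle. Hence $k\ge2r$.

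Second, draw $j=1$ with probability $3/4$ and $j=2$ otherwise. For $|u_1|,|u_2|\le1/4$, choose the means of the signs so that $\Gamma_{11}=(1+u_1+u_2)/2$ and $\Gamma_{22}=(u_1-u_2)/2$. Then $Q$ is affine in $(u_1,u_2)$, and $\Lambda(Q)=\frac14-\frac12\max(u_1,u_2)$. Let $n$ be the largest odd integer that is at most $1/(8\epsilon)$, and put $u_i=\frac1{4n}\sum_{l\le n}\xi_{il}$ with $\xi_{il}\in\{\pm1\}$. Then $Q$ is bad when both sums are negative, and good otherwise. So $P(Q)$ is a polynomial of degree at most $k$ in $\xi$ whose sign computes the conjunction of two majorities on disjoint sets of $n$ bits. Every such polynomial has degree $\Omega(\log n)$~\cite{She}.
\end{proof}

\subsection{Masked Self-supervision}

\begin{proof}[Proof of Theorem~\ref{thm:masked}]
\emph{Upper bound.}
We use the determinant formula for least-squares residuals that also underlies volume sampling~\cite{DW}. Let $A(z)=zz^\top+\mathrm{diag}(\lambda,\dots,\lambda,-\tau)$. Let $\rho(z_1,\dots,z_{r+1})$ be the determinant of the matrix whose $i$-th row is the $i$-th row of $A(z_i)$. By independence of the rows and the Schur complement formula,
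\[
P(Q)=\det\E_QA(z)=\det\big(\E_Q\phi\phi^\top+\lambda I\big)\cdot\big(\Lambda(Q)-\tau\big).
\]
The first factor is positive, so $P(Q)\le0$ exactly when $\Lambda(Q)\le\tau$.

\emph{Lower bound.}
We choose $\delta<1/r$, then $\eta\le r^{-1/2}$, and then $\lambda$, each positive and sufficiently small. Implied constants may depend on $r$ and $\delta$. Take $r+1$ points, all with $x_1=1$:
\[
\phi_\pm=\eta(1,\dots,1,\pm1),\qquad\phi_j=e_j\quad(1\le j<r).
\]
For $\theta\in\R$, give them the weights $\mu_\pm(\theta)=(1\pm\delta\theta)^2$ and $\mu_j(\theta)=\eta(\theta-j)^2$, and let $Q_\theta$ be the normalized distribution. We claim that the $2r+3$ parameters
\[
-\delta^{-2}<-\delta^{-1}<\tfrac12<1<\tfrac32<\dots<r-1<r-\tfrac12<\delta^{-1}<\delta^{-2}
\]
are alternately bad and good, starting with a bad one.

At $\theta=j$ take $w=e_j/\eta$, and at $\theta=\pm\delta^{-1}$ take $w=\pm e_r/\eta$. In each case $w$ fits those of $\phi_\pm$ that have positive weight, and predicts $0$ on the other points of positive weight. So $\Lambda(Q_\theta)\le O(\eta)+\lambda/\eta^2\le\tau$.

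At the remaining parameters, each $\phi_j$ with $j<r$ has probability $\Omega(\eta)$. The minimizer $w$ has loss at most $1$, so $|w_j|=O(\eta^{-1/2})$ for $j<r$. Thus $s:=\eta\sum_{j<r}w_j=O(\sqrt\eta)$, uniformly in $\lambda$. Let $Q_\pm$ be the probabilities of $\phi_\pm$. Then
\[
\Lambda(Q_\theta)\ge\min_{u\in\R}\big[Q_+(1-s-u)^2+Q_-(1-s+u)^2\big]=\frac{4Q_+Q_-}{Q_++Q_-}(1-s)^2 .
\]
As $\eta\to0$, the right side tends to $\big((1-\delta^2\theta^2)/(1+\delta^2\theta^2)\big)^2$. At each of the parameters in question, this limit tends to $1$ as $\delta\to0$. So these parameters are bad, which proves the claim.

By homogeneity, $P(\mu(\theta))$ has the sign of $P(Q_\theta)$. It is a polynomial in $\theta$ of degree at most $2k$ with $2r+2$ sign changes. Hence $k\ge r+1$.
\end{proof}

All $r+1$ points share the value $x_1=1$. The input in the proof of Theorem~\ref{thm:below} can therefore be written as $x=(x_1,\phi^1,\dots,\phi^N,\sigma)$, with a single masked coordinate. Each $h_i$ is then the projection onto $(\phi^i,\sigma_i)$, of which the head reads $\phi^i$ and the predictor reads $\sigma_i$.

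\end{document}
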